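# Box dimension of projected images of rough media via Kakeya estimates

Claude

*Autonomous unpublished manuscript*

A beam passing through a three-dimensional medium produces a gray-scale image, whose box dimension is used to judge the roughness of the medium. For isotropic Gaussian models, projection raises the roughness index by one half. We prove a model-free form of this rule. If the density is bounded, compactly supported and in the Sobolev space $H^\alpha$ with $1/5\le\alpha\le1/2$, then in almost every direction the graph of the image has upper box dimension at most $5/2-\alpha$, and this is sharp. For a two-phase medium whose interface has box dimension $s\in[2,13/5]$, the sharp bound is $1+s/2$. For $0<\alpha<1/5$ we obtain a bound below $8/3$, which we do not show to be sharp. The proof is self-contained for $\alpha>1/4$, and uses two recent preprints on the Kakeya problem for $\alpha\le1/4$. Conversely, any nontrivial bound for all $\alpha>0$ implies the Kakeya conjecture for box dimension.

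AMS subject classifications: Primary 28A80, 44A12; secondary 42B25, 60G60.

Keywords and phrases: Box dimension, Kakeya estimate, Oscillation, Random field, X-ray transform.

## 1. INTRODUCTION

### 1.1 General aspect

By a *medium* we mean a bounded, compactly supported Borel function $f$ on $\mathbb R^{N+1}$. Its *image* in the direction $\omega\in S^N$ is

$$P_\omega f(z)=\int_{\mathbb R} f(z+t\omega)\,dt,\qquad z\in\omega^\perp .$$

The physical case is $N=2$. We ask how rough the surface $P_\omega f$ can be, given second-order information on $f$.

There is a familiar answer for Gaussian models. Integrating out one variable adds $1/2$ to the index of the field; see Bonami and Estrade [2], and [17] for the corresponding spectral argument for interstellar clouds. The index determines the dimension of the graph [1, Chapter 8]. An isotropic Gaussian medium of index $\alpha\le1/2$ therefore has images of dimension $5/2-\alpha$.

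Only the first step of this argument survives without Gaussianity. If $f\in H^\alpha$, then $P_\omega f\in H^{\alpha+1/2}$ for almost every $\omega$ [15, Chapter II]. But second moments do not determine the dimension of a non-Gaussian graph [8, 10]. Box dimension is especially sensitive, since it depends on the *largest* fluctuation in each small square, however narrow that fluctuation is. This is why a supremum appears in Jaffard's wavelet formula [11]. A continuous function in $H^1(\mathbb R^2)$ may have enough thin spikes for its graph to have box dimension 3.

A thin spike in an image corresponds to a line along which the medium is unusually dense or unusually empty. Excluding such spikes in most directions requires control of the overlap of lines, which is the subject of the Kakeya problem. Falconer [7] related continuity of $k$-plane integrals to Besicovitch sets, and Bourgain [3] combined Kakeya estimates with $L^2$ smoothing to study $k$-planes. Mixed-norm estimates for line integrals are given in [13]. In three dimensions, Wang and Zahl [20] proved the Kakeya set conjecture, and the preprint [16] proves the maximal function conjecture.

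Applied directly to each frequency band, the estimate of [16] gives Hölder continuity of almost every image, of any order below $2\alpha/3$. We therefore do not regard continuity as new. The resulting dimension bound, $3-2\alpha/3$, misses the half derivative entirely.

We show that the Gaussian value $5/2-\alpha$ is the exact worst case over all media in $H^\alpha$ when $1/5\le\alpha\le1/2$. The proof applies a Kakeya estimate only inside small caps of directions, and recovers the half derivative from orthogonality between the caps. It draws on Córdoba's $L^2$ argument [5], Wolff's hairbrush and two-ends arguments [21], and the broad–narrow decomposition of Bourgain and Guth [4]. The use of orthogonality is related to the high–low method of [9]. We know of no earlier model-free result of this strength.

### 1.2 Practical problem

Taheriyoun and Wang [18] send light through a settling suspension and monitor it by the estimated box dimension of the resulting image. Their theory concerns the recovery of this number from noisy pixels. It leaves open what the number says about the suspension.

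In the absorption model, the gray level is $\exp(-cP_\omega 1_\Omega)$, where $\Omega$ is the solid phase and $c>0$. Its graph has the same box dimension as that of $P_\omega1_\Omega$. We prove that an interface $\partial\Omega$ of dimension $s\in[2,13/5]$ gives images of dimension at most $1+s/2$ in almost every direction. No assumption is made on the shapes of the particles or on their dependence. A suspension of disjoint balls attains the bound.

Section 2 collects the facts needed on oscillation and on lines. Section 3 states the main results, proves the converse and treats random fields. Section 4 constructs extremal media and returns to the suspension. The longer proofs are in the appendices.

## 2. PRELIMINARIES

We write $A\lesssim B$ for $A\le CB$, with $C$ independent of the scales involved, and $A\sim B$ when both $A\lesssim B$ and $B\lesssim A$. Let $\mathcal D_\delta$ be the family of closed dyadic cubes of side $\delta$ in $\mathbb R^N$.

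For a continuous, compactly supported function $x$, put $\operatorname{osc}(x;Q)=\sup_Qx-\inf_Qx$, and define the mean oscillation

$$V(x;\delta)=\int\operatorname{osc}\big(x;B(z,\delta)\big)\,dz .$$

For dyadic $\delta$ we have $V(x;\delta)\sim\delta^N\sum_{Q\in\mathcal D_\delta}\operatorname{osc}(x;Q)$. The quantity $V$ changes by at most a constant factor when $\delta$ is multiplied by a constant, or under a linear change of variables of bounded distortion.

Let $G_x$ be the graph of $x$ over a cube containing its support, and let $\mathcal C_\delta$ denote covering number. Then [12, 18]

$$\mathcal C_\delta(G_x)\sim\delta^{-N}+\delta^{-N-1}V(x;\delta).\tag{1}$$

Also, directly from the definition,

$$V(x;|h|)\ge\|x(\cdot+h)-x\|_1.\tag{2}$$

For $0<\alpha<1$, the Sobolev norm on $\mathbb R^d$ satisfies

$$\|f\|_{H^\alpha}^2\sim\|f\|_2^2+\int_{|h|\le1}\frac{\|f(\cdot+h)-f\|_2^2}{|h|^{d+2\alpha}}\,dh.\tag{3}$$

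If $f=1_\Omega$, the numerator is at most the volume of the $|h|$-neighborhood of $\partial\Omega$. Thus, for a bounded Borel set $\Omega\subset\mathbb R^3$ and $2\le s<3$,

$$\overline{\dim}_{\rm B}\,\partial\Omega\le s\quad\Longrightarrow\quad1_\Omega\in H^\alpha\ \text{ for all }\alpha<(3-s)/2.\tag{4}$$

We next describe the geometric input. Fix $0<a<1/2$, let $K$ be a large power of two, and set

$$R=2^{\lceil a\log_2K\rceil},\qquad k=\lceil K^{a^2}\rceil.\tag{5}$$

The *digital line* with slope $\vartheta\in[0,1]^N$ and intercept $z\in\mathbb R^N$ is

$$\{(\lfloor z+i\vartheta\rfloor,i):i=0,\dots,K-1\}\subset\mathbb Z^{N+1}.$$

Divide the times $0,\dots,K-1$ into $R$ consecutive *blocks* of equal length. Consider $M$ digital lines with $1/K$-separated slopes and a finite set $E\subset\mathbb Z^{N+1}$. Suppose that each line has $k$ blocks in each of which it contains at least $n$ points of $E$.

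We say that the *$(p,\kappa)$-estimate* holds in $\mathbb R^{N+1}$ if there is a constant $A$ such that, for every $a$ and all $K\ge K_0(a)$, every such configuration satisfies

$$M(n/K)^p\le K^{\kappa-1+Aa}\,\#E.\tag{6}$$

**Lemma 2.1.** *(i) The $(2,(N-1)/2)$-estimate holds in $\mathbb R^{N+1}$.*

*(ii) The $(3-5\kappa/2,\kappa)$-estimate holds in $\mathbb R^3$ for $0\le\kappa\le2/5$.*

Appendix B contains the proof. Part (i) is a form of Wolff's argument and is proved in full. Part (ii) is deduced from the following two results, which are used nowhere else.

**Kakeya maximal estimate** [16]. The maximal average over unit tubes of radius $\delta$ with a given direction is bounded from $L^3(\mathbb R^3)$ to $L^3(S^2)$, with norm $O_\varepsilon(\delta^{-\varepsilon})$ for every $\varepsilon>0$.

**Two-ends estimate** [19, Lemma 3.1]. Let $0<\varepsilon_2<\varepsilon_1<1$. Take lines $\ell$ in $\mathbb R^3$ with $\delta$-separated directions. For each line let $Y(\ell)$ be a union of $\delta$-balls of total volume $\gtrsim\lambda\delta^2$, contained in the unit ball and in the $\delta$-neighborhood of $\ell$. Suppose that each piece of this neighborhood of length $\delta^{\varepsilon_1}$ contains at most the fraction $\delta^{\varepsilon_2}$ of $Y(\ell)$. Then, for every $\varepsilon>0$,

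$$\Big|\bigcup_\ell Y(\ell)\Big|\gtrsim\delta^{1/2+\varepsilon+O(\varepsilon_1)}\lambda^{3/4}\sum_\ell|Y(\ell)|.$$

## 3. FRACTAL DIMENSION OF THE IMAGE

### 3.1 Upper bound

For $0<\alpha\le1/2$ define

$$\gamma(\alpha)=\frac{1+2\alpha}{\max\{2,\,3-5\alpha\}}.$$

This function is continuous, exceeds $1/3$, and equals $\alpha+1/2$ for $\alpha\ge1/5$.

**Theorem 3.1.** *Let $f\in H^\alpha(\mathbb R^3)$ be a medium, $0<\alpha\le1/2$. For almost every $\omega$, the image $P_\omega f$ has a Hölder continuous version, and*

$$\overline{\dim}_{\rm B}\,G_{P_\omega f}\le3-\gamma(\alpha).$$

*The right side is less than $8/3$, and it equals $5/2-\alpha$ when $\alpha\ge1/5$. Moreover, for $\varepsilon>0$ and $0<\delta\le1$,*

$$\int_{S^2}V(P_\omega f;\delta)\,d\omega\le C\delta^{\gamma(\alpha)-\varepsilon}\big(\|f\|_\infty+\|f\|_{H^\alpha}\big),\tag{7}$$

*where $C$ depends only on $\alpha$, $\varepsilon$ and the diameter of the support.*

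Images always refer to their continuous versions. Theorem 3.1 follows from a principle valid in every dimension.

**Theorem 3.2.** *Suppose that the $(p,\kappa)$-estimate holds in $\mathbb R^{N+1}$, with $p\ge2$ and $\kappa\ge0$. Let $f\in H^\alpha(\mathbb R^{N+1})$ be a medium, where $\kappa/2<\alpha\le1/2$, and put $\gamma=(1+2\alpha)/p$. Then almost every image has a Hölder continuous version, with*

$$\overline{\dim}_{\rm B}\,G_{P_\omega f}\le N+1-\gamma,$$

*and (7) holds on $S^N$ with $\gamma$ in place of $\gamma(\alpha)$.*

We prove this in Appendix A. To obtain Theorem 3.1 for $\alpha>1/4$, use Lemma 2.1(i). For $1/5<\alpha\le1/4$, use Lemma 2.1(ii) with $\kappa=2/5$. For $\alpha\le1/5$, use Lemma 2.1(ii) and let $\kappa\uparrow2\alpha$.

### 3.2 Necessity of the Kakeya input

A $(p,\kappa)$-estimate is a quantitative form of the statement that sets containing a segment in every direction have codimension at most $\kappa$. The next result shows that the relation $\kappa<2\alpha$ belongs to the problem itself.

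**Theorem 3.3.** *Let $0<\alpha\le1/2$ and $\Sigma\subset S^N$. Suppose that a compact set $E\subset\mathbb R^{N+1}$ contains a unit segment in every direction of $\Sigma$, and that $\underline{\dim}_{\rm B}E<N+1-2\alpha$. Then there is a continuous medium $f\in H^\alpha$ such that*

$$\overline{\dim}_{\rm B}\,G_{P_\omega f}=N+1\qquad\text{for every }\omega\in\Sigma.$$

*Proof.* There are $\eta>0$ and arbitrarily small $w$ such that, with $\delta=w^\eta$, the $w$-neighborhood of $E$ has volume at most $w^{2\alpha}\delta^{N+2}$. Let $E'$ be the union of the translates of $E$ by the points of $\delta\mathbb Z^{N+1}$ in a large fixed ball, and put

$$g=\big(1-\operatorname{dist}(\cdot,E')/w\big)_+ .$$

The support of $g$ has volume $O(w^{2\alpha}\delta)$. Hence $\|g\|_1\lesssim\delta$, and interpolation between $L^2$ and $H^1$ gives $\|g\|_{H^\alpha}^2\lesssim\delta$. For $\omega\in\Sigma$, every point of the unit ball of $\omega^\perp$ is within $C\delta$ of a point where $P_\omega g\ge1$.

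Choose such functions $g_n$, with decreasing scales $\delta_n$, and put $f=\sum_n2^{-n}g_n$. The terms with index at least $n$ are nonnegative. The image of their sum is at least $2^{-n}$ on a $C\delta_n$-dense subset of the unit ball, and has integral $O(2^{-n}\delta_n)$. Its mean oscillation at scale $C\delta_n$ is therefore $\gtrsim2^{-n}$.

The earlier terms are Lipschitz and contribute at most $C_n\delta_n$, where $C_n$ depends only on $g_1,\dots,g_{n-1}$. Choose $\delta_n\le2^{-n^2}$ with $C_n\delta_n\le4^{-n}$. Then $V(P_\omega f;C\delta_n)\ge\delta_n^{o(1)}$, and (1) completes the proof. ∎

Take $\Sigma=S^N$. If for every $\alpha>0$ each continuous medium in $H^\alpha$ has even one image of upper box dimension below $N+1$, then Kakeya sets in $\mathbb R^{N+1}$ have full box dimension.

Now take $N=2$ and let $E$ be a disc. For every $\alpha<1/2$, some continuous medium in $H^\alpha$ has images of upper box dimension 3 along an entire great circle of directions. Thus a random rotation about one fixed axis cannot replace the random direction in Theorem 3.1.

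### 3.3 Properties for random media

Let $Z$ be a jointly measurable random field on $\mathbb R^3$ whose paths are bounded and vanish outside the unit ball. We call $Z$ isotropic if its law is invariant under rotations about the origin.

**Corollary 3.4.** *(i) Suppose that $\mathbb E\|Z(\cdot+h)-Z\|_2^2\le|h|^{2\beta-o(1)}$ as $h\to0$, where $1/5\le\beta\le1/2$. Then almost surely*

$$\overline{\dim}_{\rm B}\,G_{P_\omega Z}\le5/2-\beta$$

*for almost every $\omega$. If $Z$ is isotropic, this holds almost surely for each fixed $\omega$.*

*(ii) Let $Z$ be isotropic with $|Z|\le1$, and let $Y=P_\omega Z$ for a fixed $\omega$. Suppose that, for some $7/10\le H\le1$,*

$$\mathbb E\|Y(\cdot+h)-Y\|_q^q=|h|^{qH+o(1)}\quad\text{as }h\to0,\qquad q=1,2.$$

*Then $\mathbb E\,\mathcal C_\delta(G_Y)=\delta^{-(3-H)+o(1)}$.*

*Proof.* For (i), formula (3) gives $Z\in H^\alpha$ almost surely for every $\alpha<\beta$. Apply Theorem 3.1 and let $\alpha\uparrow\beta$. In the isotropic case the probability of the conclusion does not depend on $\omega$, so it equals one by Fubini's theorem.

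For (ii), write $\mathbb E|\widehat Z(\xi)|^2=S(|\xi|)$. The transform $\widehat Y$ is the restriction of $\widehat Z$ to $\omega^\perp$. For $0<\alpha<H-1/2$, the hypothesis with $q=2$ and (3) give $\mathbb E\|Y\|^2_{H^{\alpha+1/2}}<\infty$, that is,

$$\int_0^\infty S(\rho)\rho^{2\alpha+2}\,d\rho<\infty.$$

This also says that $\mathbb E\|Z\|_{H^\alpha}^2<\infty$. Take expectations in (7), use isotropy, and let $\alpha\uparrow H-1/2$. We obtain $\mathbb EV(Y;\delta)\le\delta^{H-o(1)}$. The reverse inequality follows from (2) and the hypothesis with $q=1$. Now use (1). ∎

Part (i) applies to a smoothly windowed field with bounded paths and the incremental variance of the index-$\beta$ family, whether or not it is Gaussian.

Part (ii) concerns the distinction, stressed in [18], between box dimension and a roughness index. For the images in (ii), when the variogram and the madogram give the same index, that index also gives the exponent of the mean box count.

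## 4. EXAMPLES

### 4.1 Extremal media

**Theorem 4.1.** *(a) For $0<\alpha\le1/2$ there is an $\alpha$-Hölder medium $f\in H^\alpha(\mathbb R^3)$ such that $\underline{\dim}_{\rm B}G_{P_\omega f}\ge5/2-\alpha$ for almost every $\omega$.*

*(b) For $2<s<3$ there is a bounded union $\Omega$ of disjoint balls in $\mathbb R^3$ such that $\dim_{\rm B}\partial\Omega=s$ and $\underline{\dim}_{\rm B}G_{P_\omega1_\Omega}\ge1+s/2$ for almost every $\omega$.*

*Proof.* In case (a) put $s=3$. Let $b=8^{-1/s}$. Starting from the unit cube, repeatedly replace each cube by its eight corner cubes of ratio $b$. Generation $j$ consists of $r^{-s}$ cubes of side $r=b^j$. Denote their centers by $c$, and set

$$f=\sum_{j\ge1}h_j\sum_{c\text{ of generation }j}\xi_c\,\varphi\Big(\frac{\cdot-c}{b^j}\Big),$$

where the $\xi_c$ are independent fair $\{0,1\}$ variables.

In case (a), take $h_j=j^{-2}b^{j\alpha}$. Let $\varphi\ge0$ be Lipschitz, supported in $B(0,1/2)$ and equal to one on $B(0,c_0)$, where $c_0=1/4$. Generation $j$ has $C^\alpha$ and $H^\alpha$ norms $O(j^{-2})$, so $f$ belongs to both spaces.

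In case (b), take $h_j=1$ and let $\varphi$ be the indicator of the open ball of radius $c_0=(1-2b)/4$. The balls are disjoint, so $f=1_\Omega$. The boundary $\partial\Omega$ is contained in the cubes of generation $j$ together with the spheres of earlier generations. Hence

$$\mathcal C_r(\partial\Omega)\lesssim r^{-s}+\sum_{i<j}b^{-is}(b^i/r)^2\lesssim r^{-s}.$$

Almost surely every cube contains a selected ball. Then $\partial\Omega$ contains the limiting Cantor set and has box dimension $s$.

We treat the two lower bounds together, beginning with the usual second-moment proof of Marstrand's theorem [14]. Let $n_j(\omega,z)$ count the centers of generation $j$ whose projections onto $\omega^\perp$ lie within $c_0r/2$ of $z$. Then $\int n_j\,dz\sim r^{2-s}$. A ball of radius $\rho\ge r$ contains $O((\rho/r)^s)$ centers, so

$$\iint n_j^2\,dz\,d\omega\lesssim r^2\sum_{c,c'}\Big(\frac r{r+|c-c'|}\Big)^2\lesssim r^{2(2-s)}.$$

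By the Borel–Cantelli lemma, almost every $\omega$ satisfies $\int n_j^2\,dz\le j^2r^{2(2-s)}$ for all large $j$. Fix such an $\omega$. For a small constant $c_1>0$, the set $A_j=\{n_j\ge c_1r^{2-s}\}$ carries half of $\int n_j\,dz$. The Cauchy–Schwarz inequality gives $|A_j|\gtrsim j^{-2}$.

Fix a unit vector $e\perp\omega$. For $z\in A_j$ consider

$$\Delta(z)=P_\omega f(z)-P_\omega f(z+re).$$

The line through $z+re$ misses the $n_j$ bumps counted at $z$. Conditionally on all the other variables, $\Delta(z)$ is thus a constant plus a sum of $n_j$ independent Bernoulli variables with coefficients $\gtrsim h_jr$. By the Littlewood–Offord inequality of Erdős [6], such a sum lies in a given interval of length $xh_jr$ with probability $O((1+x)/\sqrt{n_j})$. Therefore

$$\mathbb P\big(|\Delta(z)|\le j^{-2}h_jr^{2-s/2}\big)\lesssim j^{-2}.$$

By Markov's inequality, this event occurs on more than half of $A_j$ with probability $O(j^{-2})$. The Borel–Cantelli lemma now gives, almost surely and for all large $j$,

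$$\|\Delta\|_1\gtrsim j^{-4}h_jr^{2-s/2}.$$

By Fubini's theorem, almost every realization has this property for almost every $\omega$. Continuous versions exist by (4) and Theorem 3.1. Since the scales $b^j$ are geometric, (1) and (2) give both conclusions. ∎

### 4.2 Practical problem (continued)

Combining (4), Theorem 3.1 and Theorem 4.1(b) gives the answer for a suspension.

**Corollary 4.2.** *Let $\Omega\subset\mathbb R^3$ be a bounded Borel set with $\overline{\dim}_{\rm B}\partial\Omega\le s$, where $2\le s\le13/5$. Then*

$$\overline{\dim}_{\rm B}\,G_{P_\omega1_\Omega}\le1+s/2$$

*for almost every $\omega$. For each such $s$, some union of disjoint balls satisfying the hypothesis gives equality in almost every direction.*

For $s=2$, a single ball gives equality.

The corollary can be read as an inference about the hidden medium. If the images have upper box dimension $D\in(2,2.3]$ for a set of directions of positive measure, then the interface has upper box dimension at least $2D-2$.

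There is also a ceiling. By (4) and Theorem 3.1, every interface of upper box dimension below 3 gives images of dimension below $8/3$ in almost every direction. The first three mean estimates in [18, Table 2] are close to $2.70$. They exceed the ceiling by less than their reported standard deviations. In the absorption model, such values cannot be limiting dimensions of generic images of these media.

## 5. DISCUSSION

For a general surface, second-order smoothness does not control box dimension. For almost every image of a bounded medium in $H^\alpha(\mathbb R^3)$ it does, and for $1/5\le\alpha\le1/2$ the worst case is exactly the Gaussian one.

We have not determined the worst case for $0<\alpha<1/5$. It lies between $5/2-\alpha$ and $3-\gamma(\alpha)$, and these values differ by less than $1/6$.

In higher dimensions, the Kakeya maximal conjecture in $\mathbb R^{N+1}$ would give the $(N+1,0)$-estimate, by the argument in Appendix B. Theorem 3.2 would then give the ceiling $N+1-1/(N+1)$. By Theorem 3.3, no ceiling below $N+1$ can be proved without settling the Kakeya conjecture for box dimension.

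Our results concern the noise-free image. They constrain the quantity that estimators such as that of [18] aim at, and do not rely on the consistency of any estimator.

## APPENDIX A. PROOF OF THEOREM 3.2

Write points as $(u,t)\in\mathbb R^N\times\mathbb R$, let $\Theta=[0,1]^N$, and put

$$X_Ig(\theta,y)=\int_Ig(y+t\theta,t)\,dt,\qquad X=X_{[0,1]}.$$

Finitely many rotations of the directions $(\theta,1)$, $\theta\in\Theta$, cover the sphere. After a translation and a dilation, $f$ is supported in $[0,1]^{N+1}$. The corresponding image differs from $Xf(\theta,\cdot)$ by the factor $\sqrt{1+|\theta|^2}$ and a linear change of variables of bounded distortion. It therefore suffices to study $Xf(\theta,\cdot)$, whose support lies in the interior of $U=[-2,2]^N$.

For dyadic $w\le1/2$, a *layer of width $w$* is a Borel function $g(u,t)$ that vanishes for $t\notin[0,1]$, is Schwartz in $u$ uniformly in $t$, and has Fourier transform in $u$ supported in $1/(2w)\le|\xi|\le2/w$. We write $g1_J$ for its restriction to $t\in J$.

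**Lemma A.1.** *Let $g$ be a layer of width $w$. Let $J=[t_0,t_0+l]\subset[0,1]$, where $l=w/\rho$ and $\rho\le1$ is dyadic. Put*

$$W(\theta,v)=\int_Jg\big(v+(t-t_0)\theta,t\big)\,dt .$$

*For each $\tau\in\mathcal D_\rho$ contained in $\Theta$, choose any $v_\tau\in\mathbb R^N$. Then*

$$\sum_\tau\sum_{Q\in\mathcal D_w}\ \sup_{\tau\times(v_\tau+Q)}|W|^2\lesssim(\rho w)^{-N}\,w\,\|g1_J\|_2^2 .$$

*Proof.* The Fourier transform of $W$ in $v$ is

$$\int_J\widehat g(\xi,t)\,e^{2\pi i(t-t_0)\theta\cdot\xi}\,dt .$$

The image of Lebesgue measure on $\Theta$ under $\theta\mapsto\theta\cdot\xi$ has density $O(1/|\xi|)=O(w)$. Plancherel's theorem in $t$ and in $v$ gives

$$\int_\Theta\int|W|^2\,dv\,d\theta\lesssim w\|g1_J\|_2^2.$$

For multi-indices $\mu,\nu$, the derivative $(\rho\partial_\theta)^\mu(w\partial_v)^\nu W$ is the same transform applied to $((t-t_0)/l)^{|\mu|}(w\partial_u)^{\mu+\nu}g$. It therefore satisfies the same bound. Apply the Sobolev embedding theorem on each rescaled box $\tau\times(v_\tau+Q)$, and sum. ∎

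In particular, taking $J=[0,1]$ and $\rho=w$,

$$\int_\Theta w^N\sum_{Q\in\mathcal D_w}\sup_{y\in Q}|Xg(\theta,y)|^2\,d\theta\lesssim w\|g\|_2^2.\tag{8}$$

Next we put the $(p,\kappa)$-estimate in functional form. With the notation (5), set $\Lambda=1+\log_2K$ and $L=k\Lambda$. For large $K$ we have $L\le R^{2a}\le R\le K$.

Let $F\ge0$ be finitely supported on $\mathbb Z^N\times\{0,\dots,K-1\}$. Along a digital line, form the sums of $F$ over the $R$ blocks, and divide the $L$-th largest by $K$. Let $F^*(\vartheta)$ be the supremum of this quantity over the lines of slope $\vartheta$.

**Lemma A.2.** *For $K\ge K_0(a)$,*

$$\int_{[0,1]^N}(F^*)^p\,d\vartheta\lesssim K^{\kappa-N-1+O(a)}\sum F^p .$$

*Proof.* Suppose that $F^*(\vartheta)>h$. Some line of slope $\vartheta$ then has $L$ blocks with sum greater than $hK$. In such a block, order the values as $F_1\ge F_2\ge\cdots$. Their sum is at most $\sum nF_n$, taken over dyadic $n\le K$. For some such $n$, the line therefore has at least $n$ points in this block belonging to

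$$E_n=\{F>hK/(n\Lambda)\}.$$

At least $k$ of the $L$ blocks share the same $n$.

Take a maximal $1/K$-separated subset of $\{F^*>h\}$ and classify its elements by this $n$. By (6) and Chebyshev's inequality, each class has at most

$$K^{\kappa-1+Aa}(K/n)^p\,\#E_n\le K^{\kappa-1+Aa}\Lambda^ph^{-p}\sum F^p$$

elements. Consequently

$$h^p\,|\{F^*>h\}|\lesssim\Lambda^{p+1}K^{\kappa-N-1+Aa}\sum F^p .$$

Put $\sigma=(\sum F^p)^{1/p}$, so that $F^*\le\sigma$. Integration over $K^{-N-1}\sigma\le h\le\sigma$ costs one more factor $O(\log K)$. Smaller values contribute at most $K^{-p(N+1)}\sigma^p$. ∎

The next lemma is the main step. The factor $\delta$ in (10) is the half derivative.

**Lemma A.3.** *Let $\varepsilon>0$, let $g$ be a layer of width $w$, let $\delta\in[w,1]$ be dyadic, and put $K=\delta/w$. There are functions $B(\theta,Q)\ge0$, $Q\in\mathcal D_\delta$, such that*

$$\sup_{y\in Q}|Xg(\theta,y)|\le w^{-\varepsilon}\delta\|g\|_\infty+B(\theta,Q)\tag{9}$$

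*and*

$$\int_\Theta\delta^N\sum_QB(\theta,Q)^p\,d\theta\lesssim_\varepsilon w^{-\varepsilon}\,\delta K^\kappa\,\|g\|_\infty^{p-2}\|g\|_2^2.\tag{10}$$

*Proof.* Choose $a$ small in terms of $\varepsilon$. If $K<K_0(a)$, take $B=\sup_Q|Xg|$, and use (8) together with $|Xg|\le\|g\|_\infty$. Assume from now on that $K\ge K_0(a)$.

*Decomposition along the line.* Divide $[0,1]$ repeatedly into $R$ equal parts. Let $m\ge0$ be the least integer with $R^{-m}\le\delta$. For an interval $I$ of generation less than $m$, let $T_I(\theta,y)$ be the $L$-th largest of the numbers $|X_{I'}g(\theta,y)|$, as $I'$ runs over the children of $I$. Then

$$|X_Ig|\le L\max_{I'}|X_{I'}g|+R\,T_I .$$

Iterating, and estimating generation $m$ trivially, gives

$$|Xg|\le L^m\delta\|g\|_\infty+L^mR\sum_{i<m}\max_{|I|=R^{-i}}T_I.\tag{11}$$

Since $R^m\le R/\delta\le1/w$, we have $L^m\le w^{-2a}$ and $m\le\log_2(1/w)$. Also $R\le2w^{-a}$.

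Let $B(\theta,Q)$ be the supremum over $y\in Q$ of the last term in (11). The quantities $\|g1_I\|_2^2$ add up to $\|g\|_2^2$ in each generation. It is therefore enough to prove

$$\int_\Theta\delta^N\sum_Q\sup_{y\in Q}T_I^p\,d\theta\lesssim K^{\kappa+O(a)}\,\delta\,\|g\|_\infty^{p-2}\|g1_I\|_2^2.\tag{12}$$

*Discretization within a cap.* Write $I=[t_0,t_0+r]$, so that $r>\delta$. Set

$$\rho=\delta/r,\qquad l=r/K=w/\rho .$$

Split $I$ into the $K$ intervals $J_i=[t_i,t_i+l]$, where $t_i=t_0+il$. The children of $I$ correspond to the $R$ blocks of indices. Let $W_i$ be the transform in Lemma A.1 for $J_i$.

For a cube $\tau\in\mathcal D_\rho$ in $\Theta$ with lower corner $\theta_\tau$, and for $q\in\mathbb Z^N$, define

$$F_\tau(q,i)=l^{-1}\sup\big\{|W_i(\theta,v)|:\ \theta\in\tau,\ v\in il\theta_\tau+w(q+[0,1]^N)\big\}.$$

Then $F_\tau\le\|g\|_\infty$. Summing Lemma A.1 over $i$ gives

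$$\sum_\tau\sum_{q,i}F_\tau(q,i)^p\lesssim l^{-2}(\rho w)^{-N}w\,\|g\|_\infty^{p-2}\|g1_I\|_2^2.\tag{13}$$

For $\theta=\theta_\tau+\rho\vartheta\in\tau$, put $z=(y+t_0\theta)/w$. Since $l\rho=w$,

$$y+t_i\theta=il\theta_\tau+w(z+i\vartheta).$$

Hence

$$|X_{J_i}g(\theta,y)|\le l\,F_\tau(\lfloor z+i\vartheta\rfloor,i).$$

*Summation.* For $\nu\in\mathbb Z^N$, let $F_{\tau,\nu}$ be the restriction of $F_\tau$ to the column $q\in K(\nu+[0,3]^N)$. These columns have bounded overlap.

Fix $\theta\in\tau$. As $y$ ranges over $Q\in\mathcal D_\delta$, the intercept $z$ ranges over a cube of side $K$, with lower corner $z_Q$, say. The corresponding digital lines lie in the column $\nu=\lfloor z_Q/K\rfloor$, and different cubes $Q$ give different $\nu$. Since $lK=r$,

$$\sum_Q\sup_{y\in Q}T_I(\theta,y)^p\le r^p\sum_\nu F_{\tau,\nu}^*(\vartheta)^p.$$

Integrate with $d\theta=\rho^Nd\vartheta$, and apply Lemma A.2 and (13). The left side of (12) is at most a constant times

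$$\delta^N\rho^Nr^p\,K^{\kappa-N-1+O(a)}\,l^{-2}(\rho w)^{-N}w\,\|g\|_\infty^{p-2}\|g1_I\|_2^2.$$

Since $\delta=Kw$ and $l=r/K$, the factor in front of the norms equals $K^{\kappa+O(a)}r^{p-2}\delta$. As $r\le1$ and $p\ge2$, this proves (12). ∎

*Completion of the proof.* Normalize $\|f\|_\infty+\|f\|_{H^\alpha}=1$. Let $f=\sum_{j\ge0}f_j$ be a Littlewood–Paley decomposition in the variable $u$. For $j\ge1$, the function $f_j$ is a layer of width $w=2^{-j}$, with

$$\|f_j\|_\infty\lesssim1,\qquad\|f_j\|_2\lesssim w^\alpha.$$

The functions $Xf_j(\theta,\cdot)$ are the Littlewood–Paley pieces of $Xf(\theta,\cdot)$, so they sum to it in $L^2$.

Put $\eta=(2\alpha-\kappa)/(N+p)$, let $0<\varepsilon<\eta/2$, and fix a dyadic $\delta\le1$. Note that $\gamma\le\alpha+1/2\le1$.

First suppose that $w<\delta$, and write $K=\delta/w$. Let $\delta'$ be the largest dyadic number not exceeding $\delta K^{-\eta}$. Then $\delta'\ge w$. Apply Lemma A.3 at scale $\delta'$. On each $Q\in\mathcal D_\delta$, bound the maximum of $B^p$ over its subcubes by their sum. Hölder's inequality on $\Theta\times U$ gives

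$$
\begin{aligned}
\int_\Theta\delta^N\sum_{Q\in\mathcal D_\delta,\,Q\subset U}\sup_Q|Xf_j|\,d\theta
&\lesssim w^{-\varepsilon}\Big(\delta'+\big[(\delta/\delta')^N\delta'(\delta'/w)^\kappa w^{2\alpha}\big]^{1/p}\Big)\\
&\lesssim w^{-\varepsilon}\Big(\delta K^{-\eta}+\delta^\gamma K^{(N\eta+\kappa-2\alpha)/p}\Big)\\
&\lesssim\delta^{\gamma-\varepsilon}K^{\varepsilon-\eta}.
\end{aligned}\tag{14}
$$

The sum over all $w<\delta$ is $O(\delta^{\gamma-\varepsilon})$.

Taking $\delta=1$ in (14) shows that $\sup_U|Xf_j(\theta,\cdot)|=O(2^{-j\eta/2})$ for almost every $\theta$. For these $\theta$, the series converges uniformly on $U$ to a version of $Xf(\theta,\cdot)$. Since also $|\nabla_yXf_j|\lesssim2^j$, this version is Hölder continuous.

Now suppose that $w\ge\delta$ and $j\ge1$. The oscillation of $Xf_j$ on $Q\in\mathcal D_\delta$ is at most $C\delta$ times the supremum of its gradient on the dyadic $w$-cube containing $Q$. Apply (8) to the components of $w\nabla_uf_j$, and use the Cauchy–Schwarz inequality. This gives

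$$\int_\Theta\delta^N\sum_{Q\subset U}\operatorname{osc}(Xf_j;Q)\,d\theta\lesssim\frac\delta w\,w^{\alpha+1/2}\le\delta^{\alpha+1/2}\le\delta^\gamma .$$

There are at most $\log_2(1/\delta)$ such terms, and $f_0$ contributes $O(\delta)$. Altogether,

$$\int_\Theta V(Xf(\theta,\cdot);\delta)\,d\theta\lesssim\delta^{\gamma-\varepsilon},$$

which is the asserted form of (7).

By Markov's inequality and the Borel–Cantelli lemma, almost every $\theta$ satisfies $V(Xf(\theta,\cdot);\delta)\le\delta^{\gamma-2\varepsilon}$ for all small dyadic $\delta$. Use (1) and let $\varepsilon\downarrow0$ along a sequence. ∎

## APPENDIX B. PROOF OF LEMMA 2.1

*Part (i).* For large $K$ we have $k\ge3$, so each line has at least $n$ points of $E$ in each of two nonadjacent blocks. At the cost of a factor $R^2$, we may assume that these are the same blocks $I_1,I_2$ for all the lines. Their distance is at least $K/R$.

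We use the fact that two digital lines with slopes $\vartheta\ne\vartheta'$ share $O(1/|\vartheta-\vartheta'|)$ points.

For $0<D\le K$, let $\Gamma(D)$ be the least constant such that

$$Mn^2\le\Gamma(D)\,K\,\#E$$

whenever $M$ lines have $1/K$-separated slopes in a cube of side $D/K$, and each has at least $n$ points of $E$ in both $I_1$ and $I_2$. Here $n$ may be any positive real number. If $D\le1$, then $M\lesssim1$ and $n\le\min\{K,\#E\}$, so $\Gamma(D)\lesssim1$.

Let $D>1$, and partition the cube of slopes into $R^N$ equal subcubes. For $x\in E$, let $m(x)$ be the number of lines through $x$, and let $\sigma(x)$ be a subcube containing the largest number of their slopes. Call an incidence $(x,\ell)$ *narrow* if the slope of $\ell$ lies in $\sigma(x)$ or a neighboring subcube. Otherwise call it *broad*.

Let $M_0$ count the lines with at least $n/2$ narrow incidences in each of $I_1,I_2$. For those with slope in a subcube $\sigma$, apply the definition of $\Gamma(D/R)$ to the points $x\in E$ for which $\sigma(x)$ equals or neighbors $\sigma$. Each point is used at most $3^N$ times, so

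$$M_0n^2\le4\cdot3^N\,\Gamma(D/R)\,K\,\#E.\tag{15}$$

At least half of the remaining lines, say $M_1$ of them, have at least $n/2$ broad incidences in the same block, say $I_1$. Suppose that $M_1>0$. Let $m_1(x)\le m(x)$ count these incidences at $x$.

For each such incidence $(x,\ell)$, at least $R^{-N}m(x)$ lines $\ell'$ through $x$ have slopes at distance at least $D/(KR)$ from that of $\ell$. The number of triples $(x,\ell,\ell')$ is therefore at least

$$R^{-N}\sum_xm_1(x)^2\ge\frac{R^{-N}(M_1n/2)^2}{\#E}.$$

Each pair $(\ell,\ell')$ occurs $O(KR/D)$ times. Hence some line $\ell_0$, of slope $\vartheta_0$, is met in $I_1$ by

$$M_2\gtrsim\frac{M_1n^2D}{R^{N+1}K\,\#E}\tag{16}$$

other lines. Call these lines *hairs*.

Suppose that two hairs, of slopes $\vartheta,\vartheta'$, meet $\ell_0$ at times $i,i'\in I_1$ and meet each other at a time $t\in I_2$. Then

$$(t-i)(\vartheta-\vartheta_0)=(t-i')(\vartheta'-\vartheta_0)+O(1).$$

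Thus $\vartheta'$ is within $O(R/K)$ of the straight line through $\vartheta_0$ and $\vartheta$. For a fixed hair and $\mu\ge1$, at most $O(R^N\mu)$ hairs meeting it in $I_2$ have $|\vartheta'-\vartheta|\sim\mu/K$. Each shares $O(K/\mu)$ points with it.

Summing over dyadic $\mu$ shows that a hair has $O(R^NK\log K)$ intersections in $I_2$ with all the hairs, itself included. Every hair has at least $n$ points of $E$ in $I_2$. The Cauchy–Schwarz inequality gives

$$(M_2n)^2\lesssim\#E\cdot M_2R^NK\log K.$$

Combining this with (16) and $M_1\lesssim D^N$, we get

$$(M_1n^2)^2\lesssim D^{N-1}R^{2N+1}K^2(\#E)^2\log K.$$

Together with (15), this yields

$$\Gamma(D)\le4\cdot3^N\,\Gamma(D/R)+CR^{N+1}K^{(N-1)/2}\log K.$$

Starting from $D=K$, we reach $D\le1$ in at most $\lceil1/a\rceil$ steps. Thus $\Gamma(K)\le K^{(N-1)/2+O(a)}$ for $K\ge K_0(a)$, which is (6) with $p=2$ and $\kappa=(N-1)/2$.

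*Part (ii).* Let $N=2$. The $C/K$-neighborhood of $K^{-1}E$ has volume $O(K^{-3}\#E)$. The Kakeya maximal function of its indicator, at radius $1/K$, is $\gtrsim n/K$ on a set of directions of measure $\gtrsim MK^{-2}$. The estimate of [16] gives

$$M(n/K)^3\le K^{-1+O(a)}\,\#E.\tag{17}$$

To apply the two-ends estimate, group the lines according to the square of side $K$ containing their intercepts. The groups occupy boundedly overlapping regions, so it suffices to treat one group. Translate it and shrink it by $(CK)^{-1}$ into the unit ball. Take $\delta=c/K$ with a small constant $c$, so that the directions are $\delta$-separated.

On each line choose $n$ points of $E$ in each of its $k$ blocks; we may take $n$ to be an integer. Let $Y(\ell)$ consist of the $\delta$-balls centered on the underlying straight line at those $kn$ times. These balls are disjoint, so $|Y(\ell)|\gtrsim n\delta^3$ and we may take $\lambda\sim n/K$. The union of all the $Y(\ell)$ has volume $O(\delta^3\#E)$.

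A piece of length $\delta^a$ meets $O(1)$ blocks, so it contains a fraction $O(1/k)$ of $Y(\ell)$. For large $K$, the two-ends hypothesis therefore holds with $\varepsilon_1=a$ and $\varepsilon_2=a^2/2$. Hence

$$M(n/K)^{7/4}\le K^{-1/2+O(a)}\,\#E.\tag{18}$$

Multiply (17), raised to the power $1-2\kappa$, by (18), raised to the power $2\kappa$. The result is (6) with $p=3-5\kappa/2$. ∎
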